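# The best iterated logarithm constant for stochastic approximation with anticipating gains

Claude

*Autonomous unpublished manuscript*

(Robbins–Monro scheme/Fisher information/change of measure)

**ABSTRACT** We study the scheme $x_{n+1}=x_n-y_n/(nb_n)$ for finding the root of a regression function with slope $\beta$ at the root. The errors are independent and identically distributed, with variance $\sigma^2<\infty$ and Fisher information $I\le\infty$. The gains $b_n$ are bounded away from $0$ and $\infty$ and may depend on the current observation. Let $A_n$ be their accumulated squared deviation from a predictable sequence, and let $\rho=1/(\sigma^2I)$. Condition C of Lai and Robbins keeps $A_n$ bounded. We allow $A_n\le(\log n)^{\gamma+o(1)}$ and prove, for linear regression and almost every root, that the iterated logarithm constant of every design is at least $\sigma/\beta$ if $\gamma\le\rho$, and at least $(\sigma/\beta)\{\sqrt{\rho\gamma}+\sqrt{(1-\rho)(1-\gamma)}\}$ if $\rho\le\gamma\le1$. A design that uses the error distribution and bounds on $\beta$ attains these values, for nonlinear regression as well. We also show that $A_n=O(\log\log n)$ preserves the iterated logarithm rate on the event $\{\limsup b_n<2\beta\}$, and that no larger order of growth guarantees this.

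---

Throughout, the errors $\epsilon,\epsilon_1,\epsilon_2,\dots$ have a common distribution $G$ with mean $0$ and variance $0<\sigma^2<\infty$. The sequence $\epsilon_n$ is adapted to a filtration $\{\mathfrak F_n\}$, and $\epsilon_n$ is independent of $\mathfrak F_{n-1}$. A sequence is *predictable* if its $n$th term is $\mathfrak F_{n-1}$-measurable. Starting from an $\mathfrak F_0$-measurable $x_1$, put

$$y_n=M(x_n)+\epsilon_n,\qquad x_{n+1}=x_n-y_n/(nb_n).\tag*{[1]}$$

Here $M$ is a Borel function with $|M(x)|\le C(1+|x|)$ and

$$M(\theta)=0,\quad M'(\theta)=\beta>0,\quad \inf_{\delta\le|x-\theta|\le1/\delta}M(x)(x-\theta)>0\quad(0<\delta<1).\tag*{[2]}$$

The gain $b_n$ is $\mathfrak F_n$-measurable, and almost surely (a.s.)

$$0<\inf b_n\le\sup b_n<\infty.\tag*{[3]}$$

These assumptions are in force in all the theorems. Write $r_n=(2n^{-1}\log\log n)^{1/2}$, with $r_n=r_{16}$ for $n<16$, and

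$$L=\frac{\beta}{\sigma}\limsup\frac{|x_n-\theta|}{r_n}.\tag*{[4]}$$

The best constant gain, $b_n=\beta$, gives $L=1$. Lai and Robbins (1) proved that $L<\infty$ a.s. on $\{\limsup b_n<2\beta\}$ for predictable gains. In order to admit slope estimates that include the latest observation, such as those studied in refs. 2 and 3, they extended this result to gains satisfying their Condition C. That condition asks for predictable $b_n'$ and $u_n$ such that

$$b_n-b_n'=O(|u_n\epsilon_n|)\quad\text{a.s.}\tag*{[5]}$$

and $U_n=\sum_1^nu_i^2$ stays bounded a.s.

We ask how much dependence on the current observation is needed to improve on $L=1$, and how much can be tolerated before $L<\infty$ fails. For any predictable sequence $b_n'$, measure this *anticipation* by

$$A_n=\sum_{i=1}^n(b_i-b_i')^2,\qquad \Gamma=\limsup\frac{\log(1+A_n)}{\log\log n}.\tag*{[6]}$$

The choice $b_n'=b_{n-1}$ makes $A_n$ the quadratic variation of the gains. By lemma 2(b) of ref. 1 and stopping, $\sum u_n^2\epsilon_n^2<\infty$ a.s. on $\{\sum u_n^2<\infty\}$ for predictable $u_n$. Thus Condition C makes $A_n$ bounded. The same fact, applied to $u_n(\log n)^{-\gamma/2}$, shows that under [5] the exponent $\Gamma$ is at most the corresponding exponent of $U_n$.

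Abdelhamid (4), Anbar (5) and Fabian (6) reduced the asymptotic variance to the Cramér–Rao bound by transforming each observation. Formally, this is a gain whose dependence on $y_n$ does not diminish with $n$. As for lower bounds, the order $r_n$ is known to be unavoidable in time-uniform estimation (7, 8), and for stochastic approximation with quadratic loss and steps of order at least $1/n$ (9). The almost sure lower bounds of Ou, Paudice and Wang (10), for general convex objectives, are confined to predictable steps. We know of no earlier result that relates the attainable constant to the amount of anticipation.

Let $I$ be the supremum of $\{E\psi'(\epsilon)\}^2/E\psi^2(\epsilon)$ over smooth $\psi$ of compact support with $E\psi^2(\epsilon)>0$. It is finite exactly when $G$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals that integral (ref. 11, section 4.4). Put $\rho=1/(\sigma^2I)\in[0,1]$ and

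$$c(\gamma,\rho)=\begin{cases}1,&0\le\gamma\le\rho,\\ \sqrt{\rho\gamma}+\sqrt{(1-\rho)(1-\gamma)},&\rho\le\gamma\le1,\\ \sqrt\rho,&1\le\gamma\le\infty.\end{cases}\tag*{[7]}$$

We call [1] a *design* if $x_1$ is a function of $\zeta$ and $b_n$ is a function of $\zeta,y_1,\dots,y_n$. Here $\zeta$ is an $\mathfrak F_0$-measurable randomization variable, and neither its distribution nor these measurable functions depend on $\theta$. Our main result is the following local lower bound.

**THEOREM 1.** *(a) For all gains and every predictable $b_n'$, $L\ge c(\Gamma,0)$ a.s.*

*(b) Fix $G$, $\beta$ and a design, and let $M(x)=\beta(x-\theta)$. For Lebesgue almost every $\theta$, and for every predictable $b_n'$ (which may depend on $\theta$),*

$$L\ge c(\Gamma,\rho)\quad\text{a.s.}$$

Both bounds are attained.

**THEOREM 2.** *Given $G$, $0\le\gamma\le1$ and $0<B'<B$, there is a design such that, for every $M$ with $B'\le\beta\le B$, a.s.*

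$$b_n\to\beta,\qquad \sum_{i=2}^n(b_i-b_{i-1})^2\le(\log n)^{\gamma+o(1)},\qquad L=c(\gamma,\rho).$$

*It also satisfies [5], for suitable predictable $b_n'$ and $u_n$, with $U_n\le(\log n)^{\gamma+o(1)}$. If the gains may use the errors themselves, the same conclusions hold with $L=c(\gamma,0)$.*

The function $c(\cdot,\rho)$ decreases strictly on $[\rho,1]$. We therefore have

**COROLLARY 1.** *Under Condition C, $L\ge1$ a.s. For a design in the linear model and almost every $\theta$, a.s. $L<1$ requires $\Gamma>\rho$, and, if $\rho<1$, $L=\sqrt\rho$ requires $\Gamma\ge1$. When $\rho<1$, neither threshold can be raised.*

The end values $1$ and $\sqrt\rho$ are the familiar constants of the sample mean and of efficient estimation. The theorems determine the passage from one to the other. For double exponential errors, $\rho=1/2$. Anticipation of order $(\log n)^{1/2}$ then brings no improvement, whereas $(\log n)^{1+o(1)}$ brings all that is possible.

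Write $S_n=\sum_1^n\epsilon_i$, and let $[y]_a$ denote $y$ truncated to $[-a,a]$. By a change of scale we take $\sigma=1$ in all proofs, and also $\beta=1$ except in Lemma 4 and the proof of Theorem 2. Put $\psi=-f'/(If)$ if $I<\infty$, and $\psi=0$ otherwise. A function written inside an expectation is evaluated at $\epsilon$. Integration by parts gives

$$E\psi=0,\qquad E\psi^2=E\epsilon\psi=\rho.\tag*{[8]}$$

Hence $\epsilon-\psi(\epsilon)$ has variance $1-\rho$ and is uncorrelated with $\psi(\epsilon)$.

The proof of Theorem 1 rests on three lemmas. The first shows that large excursions occur in many geometric blocks of time, whatever predictable gains are used. Anticipation can interfere with only a few of these blocks. The other two lemmas add the uncertainty about $\theta$ to the excursions that remain.

Fix integers $K\ge1$ and $R\ge3$, a number $t>0$, predictable $a_i\in[1/K,K]$, and a bounded function $\phi$ with $E\phi=0$ and $E\epsilon\phi=1$. For large $k$, write $n=n_k=R^k$ and $m=n_{k-1}$. Sums over $k$ start at a sufficiently large index. Define $Z_k=\xi_{n+1}$ by

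$$\xi_{m+1}=x_{m+1}-\theta,\qquad \xi_{i+1}=\xi_i-a_i(\xi_i+\epsilon_i)/i\quad(m<i\le n).\tag*{[9]}$$

Let $s=1$ if $\xi_{m+1}\ge0$, and $s=-1$ otherwise. Let $\mu_i=4Ktr_n$ for $m<i\le2m$, and $\mu_i=tr_n$ for $2m<i\le n$. Define a probability $Q_k$ by

$$D_k=\frac{dQ_k}{dP}=\prod_{i=m+1}^n\{1-s\mu_i\phi(\epsilon_i)\}.\tag*{[10]}$$

It agrees with $P$ on $\mathfrak F_m$. For $m<i\le n$, the $Q_k$-distribution of $\epsilon_i$ given $\mathfrak F_{i-1}$ has density $1-s\mu_i\phi\le2$ with respect to $G$, and has mean $-s\mu_i$.

**LEMMA 1.** *Let $0<\gamma<1$ and $(1+16K^2/R)\,t^2E\phi^2<1-\gamma$. Suppose that events $H_k\in\mathfrak F_{n_k}$ satisfy*

$$\sum_{k\le N}k^{-1}Q_k(H_k^c)=o(\log N).\tag*{[11]}$$

*Then, for every $t'<t$,*

$$\sum_k k^{-\gamma}\,\mathbf 1\{H_k,\ |Z_k|\ge t'r_{n_k}\}=\infty\quad\text{a.s.}$$

*Proof:* Put $p_i=\prod_{j=i+1}^n(1-a_j/j)$, so that $p_i-p_{i-1}=p_ia_i/i$. Solving [9] gives

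$$sZ_k=p_m|\xi_{m+1}|+\sum_{m+1}^n(p_i-p_{i-1})\mu_i-p_m\sum_{m+1}^n\frac{p_i}{p_m}\frac{a_i}{i}(s\epsilon_i+\mu_i).$$

Since $1-p_m/p_{2m}\ge1-e^{-1/(2K)}\ge1/(4K)$, the first sum is

$$tr_n\{1-p_{2m}+4K(p_{2m}-p_m)\}\ge tr_n.$$

The ratio $p_i/p_m$ is predictable and at most $R^{2K}$. So the second sum is a $Q_k$-martingale sum with second moment $O(1/n)=o(r_n^2)$. As $0<p_m\le1$, it follows that $Q_k(|Z_k|\ge t'r_n)\to1$.

Under $Q_k$, the $i$th term of $\log D_k$ has conditional mean $\frac12\mu_i^2E\phi^2+O(\mu_i^3)$ and conditional variance $O(\mu_i^2)$. Also,

$$\tfrac12\sum\mu_i^2\le(1+16K^2/R)\,t^2\log\log n,\qquad \log\log n\sim\log k.$$

Chebyshev's inequality gives $Q_k(D_k\le k^{1-\gamma})\to1$.

Let $H_k'=H_k\cap\{|Z_k|\ge t'r_n,\ D_k\le k^{1-\gamma}\}$ and $q_k=Q_k(H_k'\mid\mathfrak F_m)$. Because $Eq_k=Q_k(H_k')$, [11] implies that $(\log N)^{-1}\sum_{k\le N}q_k/k\to1$ in $L^1(P)$. The partial sums are monotone, so $\sum q_k/k=\infty$ a.s. Finally,

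$$k^{-\gamma}P(H_k'\mid\mathfrak F_m)\ge q_k/k.$$

The conditional Borel–Cantelli lemma for bounded nonnegative variables completes the proof. ∎

When $I<\infty$, fix $w>0$ and put

$$h_k=wr_{n_k},\qquad \lambda_k=\min_{\pm}\prod_{i=1}^{n_k}\frac{f(\epsilon_i\pm h_k)}{f(\epsilon_i)}.$$

**LEMMA 2.** *Let $I<\infty$ and $w^2<\rho\gamma$. If $E\phi\psi=0$, the events $H_k=\{\lambda_k\ge k^{-\gamma}\}$ satisfy [11]. They also satisfy [11] with $P$ in place of $Q_k$.*

*Proof:* The function $g=\sqrt f$ is absolutely continuous, and $\int g'^2=I/4$. On $\{g>0\}$, put

$$\Delta_h(x)=\frac{g(x+h)}{g(x)}-1,\qquad \Lambda=\sup_{h\ne0}|\Delta_h/h|.$$

The product $g\Lambda$ is bounded by the uncentered Hardy–Littlewood maximal function of $g'$, so $E\Lambda^2<\infty$. As $h\to0$, $\Delta_h/h\to-I\psi/2$ almost everywhere.

Let $\ell_h=2\log(1+\Delta_h)$ on $\{|h|\Lambda\le1/2\}$, and $\ell_h=0$ elsewhere. By dominated convergence, $\ell_h/h\to-I\psi$ in $L^2(G)$, and

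$$E\ell_h=2E\Delta_h-E\Delta_h^2+o(h^2)\ge-\tfrac12Ih^2-o(h^2).$$

Here we used $2E\Delta_h=-\int\{g(x+h)-g(x)\}^2dx\ge-Ih^2/4$. Moreover, $E\ell_h\phi=o(h)$ when $E\phi\psi=0$.

Take $h=\pm h_k$. Under either $Q_k$ or $P$, and uniformly in $i\le n_k$, the conditional mean of $\ell_h(\epsilon_i)$ is at least $-\frac12Ih^2-o(h^2)$, and its conditional variance is $O(h^2)$. Now $\frac12n_kIh_k^2\sim(w^2/\rho)\log k$. Hence $\sum_1^{n_k}\ell_h(\epsilon_i)\ge-\gamma\log k$ with probability tending to $1$.

This sum is the log likelihood ratio, except on an event of probability at most $2n_kP(2h_k\Lambda>1)$. Since $h_k^{-2}$ grows geometrically and $E\Lambda^2<\infty$,

$$\sum_kh_k^{-2}P(2h_k\Lambda>1)<\infty.$$

As $n_k/k=O(h_k^{-2})$, the exceptional events contribute $O(1)$ to [11]. ∎

The next lemma uses translation invariance of Lebesgue measure, as in Bahadur's proof (12) of Le Cam's theorem on superefficiency.

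**LEMMA 3.** *Consider a design in the linear model, with $I<\infty$. Fix $R$, $w>0$ and $t\ge0$. For almost every $\theta$, a.s. on $\{L<t+w-wR^{-1/2}\}$,*

$$\sum_k\lambda_k\,\mathbf 1\{|x_{n_k+1}-\theta|\ge tr_{n_k}\}<\infty.\tag*{[12]}$$

*Proof:* The variables $X_i=x_i-y_i=\theta-\epsilon_i$ are independent with density $f(\theta-\cdot)$. The level $T_k=x_{n_k+1}$ is a fixed function of $\zeta,X_1,\dots,X_{n_k}$. Let $P_\theta$ be the law of $(\zeta,X_1,X_2,\dots)$.

Put $c=t+w$ and fix $0<c'<c-wR^{-1/2}$. If $N$ is large, then $h_k\le1$ for $k\ge N$, and $c'r_{n_j}+h_k<cr_{n_j}$ for $N\le j<k$. For $k\ge N$, define

$$F_k(\theta)=\{|T_j-\theta|<cr_{n_j}\ (N\le j<k),\ \ |T_k-\theta|\ge cr_{n_k}\},$$

$$V_k^\pm(\theta)=\{|T_j-\theta|\le c'r_{n_j}\ (N\le j<k),\ \ \pm(\theta-T_k)\ge tr_{n_k}\}.$$

Then $V_k^\pm(\theta)\subset F_k(\theta\pm h_k)$. A change of measure gives

$$E_\theta\{\lambda_k;V_k^\pm(\theta)\}\le P_{\theta\pm h_k}\{F_k(\theta\pm h_k)\}.$$

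For each $\theta$ the events $F_k(\theta)$ are disjoint. Therefore, for every $J>0$,

$$\int_{-J}^J\sum_{k\ge N}\sum_\pm E_\theta\{\lambda_k;V_k^\pm(\theta)\}\,d\theta\le2\int_{-J-1}^{J+1}\sum_{k\ge N}P_\theta\{F_k(\theta)\}\,d\theta\le4(J+1).$$

Thus, for almost every $\theta$, [12] holds a.s. on the event that $|T_j-\theta|\le c'r_{n_j}$ for all $j\ge N$. Take the union over $N$ and rational $c'$. ∎

*Proof of Theorem 1:* It suffices to argue, for each $K$, on the event

$$\Omega_K=\{L<\infty,\ 1/K\le b_i\le K\text{ for all }i\}.$$

Let $1/a_i$ be $b_i'$ truncated to $[1/K,K]$. On $\Omega_K$ we have, a.s.,

$$|b_i^{-1}-a_i|\le K^2|b_i-b_i'|,\qquad M(x_i)=x_i-\theta+o(r_i),\qquad \sum_1^ny_i^2=O(n).$$

Subtracting [9] from [1] and using the Schwarz inequality, we obtain

$$|x_{n+1}-\theta-Z_k|\le\frac{K^2}{m}\sum_{m+1}^n|b_i-b_i'||y_i|+o(r_n)\le O(n^{-1/2})(A_n-A_m)^{1/2}+o(r_n).$$

This is $o(r_n)$ along the blocks with $A_n-A_m\le1$. The number of other blocks with $k\le N$ is at most $A_{n_N}$. On $\{\Gamma<\gamma\}$ this is at most $N^{\Gamma+o(1)}$, so the sum of $k^{-\gamma}$ over those blocks is finite. Consequently, under the hypotheses of Lemma 1 and for every $t'<t$,

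$$\sum_kk^{-\gamma}\,\mathbf 1\{H_k,\ |x_{n_k+1}-\theta|\ge t'r_{n_k}\}=\infty\quad\text{a.s. on }\Omega_K\cap\{\Gamma<\gamma\}.\tag*{[13]}$$

All parameters below range over countable dense sets, so the exceptional sets can be combined.

For (a), let $0<\gamma<1$ and $t^2<1-\gamma$. By truncating, centering and rescaling $\epsilon$, choose $\phi$ with $t^2E\phi^2<1-\gamma$. Take $R$ large, and let $H_k$ be the whole space. Then [13] gives $L\ge t$ on $\{\Gamma<\gamma\}$. This proves (a), and also (b) when $\rho=0$.

Suppose that $\rho>0$. Lemma 2, applied under $P$ with $\gamma=1$ and $w^2<\rho$, shows that $(\log N)^{-1}\sum_{k\le N}k^{-1}\mathbf 1\{H_k\}\to1$ in $L^1$. Hence $\sum\lambda_k=\infty$ a.s. Apply Lemma 3 with $t=0$, and let $R\to\infty$ and $w\uparrow\sqrt\rho$. This gives $L\ge\sqrt\rho$ a.s. for almost every $\theta$, and settles the cases $\rho=1$ and $\Gamma\ge1$.

Finally, let $0<\rho<\gamma<1$, $t^2<(1-\rho)(1-\gamma)$ and $w^2<\rho\gamma$. By [8], the function $\{x-\psi(x)\}/(1-\rho)$ has second moment $1/(1-\rho)$ and satisfies

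$$E\phi=0,\qquad E\epsilon\phi=1,\qquad E\phi\psi=0.$$

A dense linear subspace of $L^2(G)$ meets a closed affine subspace of finite codimension in a dense subset of the latter. We may therefore choose a bounded $\phi$ that satisfies these three equations and has $t^2E\phi^2<1-\gamma$.

For large $R$, Lemma 2 and [13] show that the series [12], with any $0<t'<t$ in place of $t$, diverges a.s. on $\Omega_K\cap\{\Gamma<\gamma\}$. By Lemma 3, $L\ge t'+w-wR^{-1/2}$ a.s. there, for almost every $\theta$. Passing to the limit in the parameters gives $L\ge c(\gamma,\rho)$ on $\{\Gamma<\gamma\}$. Now let $\gamma\downarrow\max(\Gamma,\rho)$. ∎

For the upper bounds we need some deterministic facts. Parts (a) and (b) below are implicit in refs. 1 and 2, and we include short proofs.

**LEMMA 4.** *Let numerical sequences satisfy [1] and [3].*

*(a) If $\sum\epsilon_n/(nb_n)$ converges, then $x_n\to\theta$.*

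*(b) If $\sum_1^n\epsilon_i/b_i=O(nr_n)$ and $\limsup b_n<2\beta$, then $x_n-\theta=O(r_n)$.*

*(c) Let $q_n=r_n$ or $q_n=n^{-1/3}$. If $nz_{n+1}=\sum_1^n\delta_iz_i+P_n$, where $\delta_i\to0$ and $P_n=O(nq_n)$, then $nz_{n+1}=P_n+o(nq_n)$.*

*Proof:* Take $\theta=0$, so that $|M(x)|\le C|x|$ for some $C$. Put $e_n=\sum_{i\ge n}\epsilon_i/(ib_i)$ and $z_n=x_n-e_n$. Then

$$z_{n+1}=z_n-M(z_n+e_n)/(nb_n).$$

Fix $\delta>0$ and let $n$ be large. If $|z_n|<\delta$, then $|z_{n+1}|<2\delta$. Otherwise the step is toward $0$ and does not cross it. Thus $z_n$ is bounded, and by [2] steps of the second kind are at least a constant times $1/n$. So $z_n$ enters $(-\delta,\delta)$ and afterward remains in $(-2\delta,2\delta)$. This proves (a).

In (b), partial summation gives $e_n=O(r_n)$. By (a) and [2], there is $p>1/2$ such that $|z_{n+1}|\le(1-p/n)|z_n|+O(r_n/n)$ for large $n$. Iteration gives $z_n=O(r_n)$.

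In (c), $\sum_1^n|\delta_i|q_i=o(nq_n)$. Hence $|z_{n+1}|/q_{n+1}\le o(1)\max_{i\le n}|z_i|/q_i+O(1)$. It follows that $z_n=O(q_n)$, which gives the assertion. ∎

The design for Theorem 2 exploits the decomposition

$$S_n=\Psi_n+\Phi_n,\qquad \Psi_n=\sum_1^n\psi(\epsilon_i).$$

The sum $\Phi_n$ can be recovered from the observations up to $o(nr_n)$. We use anticipation to cancel only its excess over a threshold that is seldom crossed. This resembles the limited translation rules of Efron and Morris (13).

*Proof of Theorem 2:* Put $\chi(y)=[y]_1/E(\epsilon[\epsilon]_1)$, $x_1=0$ and

$$b_n=\frac{\beta_n}{1-v_n\chi(y_n)},\qquad |v_n|\le\frac{n^{-1/3}}{2\sup|\chi|}.\tag*{[14]}$$

The variables $\beta_n\in[B',B]$ and $v_n$ will be functions of the earlier observations. Any value of $v_n$ prescribed below is truncated to obey [14]. Thus [3] holds.

*Construction.* Choose smooth functions $\psi_j$ and constants $C_j\ge j$ such that

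$$E\psi_j=0,\quad E\psi_j'=1,\quad E(\psi_j-\psi)^2<4^{-j},\quad |1-\psi_j'|+|\psi_j''|\le C_j.$$

If $I=\infty$, these come from the definition of $I$ by rescaling and centering. If $I<\infty$, approximate $\psi$ in $L^2(G)$ by smooth $\tilde\psi$ of compact support. Then $E\tilde\psi'=IE\tilde\psi\psi\to1$, and we again rescale and center.

By the law of the iterated logarithm, there are increasing integers $N_j\ge e^{C_j}$ with

$$P\Big\{\Big|\sum_1^n(\psi_j-\psi)(\epsilon_i)\Big|>2^{-j}nr_n\text{ for some }n\ge N_j\Big\}\le2^{-j}.\tag*{[15]}$$

Put $W_n=\sum_1^n\{y_i-\psi_j(y_i)\}$ for $N_j\le n<N_{j+1}$, and $W_n=0$ for $n<N_1$. Let $\tau=\sqrt{(1-\rho)(1-\gamma)}$ if $\gamma>\rho$, and $\tau=\infty$ otherwise. The excess to be cancelled is

$$T_n=W_n-[W_n]_{\tau nr_n}.$$

Define $l_0=16$ and $l_{k+1}=l_k+\lceil l_k/\log\log l_k\rceil$. Then $l_{k+1}/l_k\to1$ and $k\sim\log l_k\,\log\log l_k$. Set $v_i^\circ=0$ for $i\le l_1$, and

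$$v_i^\circ=\frac{T_{l_k}-T_{l_{k-1}}}{l_{k+1}-l_k}\qquad(l_k<i\le l_{k+1},\ k\ge1).$$

We take $v_i=v_i^\circ$, except in the windows $(m_j,3m_j]$, where $\log_2\log_2m_j=j^6$. These windows serve to estimate the slope. In the $j$th window, take $v_i=0$ on the first half and $v_i=d_j=j^2m_j^{-1/2}$ on the second half. With $\bar x,\bar y$ the averages over the window, form

$$\hat X_l=\sum_{m_j<i\le l}(x_i-\bar x),\qquad \hat Y_l=\sum_{m_j<i\le l}(y_i-\bar y)\qquad(m_j<l\le3m_j).$$

Let $l$ be the first maximizer of $|\hat X_l|$. For $3m_j<n\le3m_{j+1}$, let $\beta_n$ be $\hat Y_l/\hat X_l$ truncated to $[B',B]$. Use $\beta_n=B$ initially, and also if the denominator vanishes.

*Convergence of $x_n$ and $\beta_n$.* For the analysis, move the origin to $\theta$. We have

$$\frac{\epsilon_n}{nb_n}=\frac{\epsilon_n}{n\beta_n}+O(n^{-4/3}|\epsilon_n|).$$

The corresponding series converges a.s., so $x_n\to0$ by Lemma 4(a). Put $\eta_n=\epsilon_n\chi(\epsilon_n)-1$. Since $y\chi(y)$ is a Lipschitz function,

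$$n\beta_n(x_{n+1}-x_n)=-\{\beta+o(1)\}x_n-\epsilon_n+v_n+v_n\eta_n.\tag*{[16]}$$

The $\eta_n$ have mean $0$ and finite variance, and $v_n^2/n=O(n^{-5/3})$. Martingale convergence and Kronecker's lemma give $\sum_1^nv_i\eta_i=o(\sqrt n)$ a.s. Kolmogorov's inequality and the Borel–Cantelli lemma give, a.s.,

$$\max_{n\le3m_j}(|S_n|+|\Phi_n|)=O(j\sqrt{m_j})=o(m_jd_j).\tag*{[17]}$$

Note also that $d_j=o(r_{m_j})$.

Let $s_j=|x_{m_j+1}|+d_j$. Every subsequence has a further subsequence along which $x_{m_j+1}/s_j\to z_0$, $d_j/s_j\to d$ and $\beta_{m_j+1}\to b$, with $|z_0|+d=1$. Along it, [16], [17] and Gronwall's inequality show that $x_{\lfloor m_jt\rfloor+1}/s_j$ converges uniformly for $1\le t\le3$ to the continuous solution of

$$bt\,z'(t)=-\beta z(t)+d\,\mathbf 1\{t>2\},\qquad z(1)=z_0.$$

This solution is not constant, because constancy would force $z_0=d=0$. Hence $\liminf_j\max_l|\hat X_l|/(m_js_j)>0$, and $x_i=O(s_j)$ throughout the $j$th window. By [2] and [17], $\max_l|\hat Y_l-\beta\hat X_l|=o(m_js_j)$. Therefore $\beta_n\to\beta$ and $b_n\to\beta$ a.s.

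We can now sum [16] in the form

$$nx_{n+1}=\sum_1^n\delta_ix_i-\sum_1^n(\epsilon_i-v_i-v_i\eta_i)/\beta_i,\qquad\delta_i\to0.\tag*{[18]}$$

The sequence $\beta_i$ is constant between the points $3m_j$, which grow at least geometrically. Summing separately over these intervals shows that

$$\sum_1^ne_i=O(nr_n)\quad\Longrightarrow\quad\sum_1^ne_i/\beta_i=\beta^{-1}\sum_1^ne_i+o(nr_n).\tag*{[19]}$$

Apply [19] to $e_i=\epsilon_i-v_i\eta_i$, and use $\sum_1^n|v_i|=O(n^{2/3})$. Lemma 4(c) then yields the preliminary bounds $x_n=O(n^{-1/3})$ and $\sum_1^nM^2(x_i)=O(n^{1/3})$.

*Recovery of $\Phi_n$.* For $N_j\le n<N_{j+1}$, Taylor's formula gives

$$W_n-\sum_1^n\{\epsilon_i-\psi_j(\epsilon_i)\}=\sum_1^nM(x_i)\{1-\psi_j'(\epsilon_i)\}+O\Big(C_j\sum_1^nM^2(x_i)\Big).$$

For fixed $j$, the variables $1-\psi_j'(\epsilon_i)$ are centered and bounded by $C_j$. Apply the maximal inequality to Hoeffding's exponential supermartingale. With probability at least $1-2e^{-j}$, the first sum on the right has absolute value at most $C_j\{j+\frac12\sum_1^nM^2(x_i)\}$ for all $n$. Since $j\le C_j\le\log n$ in the range considered, the Borel–Cantelli lemma and [15] give

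$$W_n=\Phi_n+o(nr_n)\quad\text{a.s.}\tag*{[20]}$$

*The value of $L$.* By [20], $v_i^\circ=O(r_i\log\log i)$, so the truncation in [14] is eventually inactive. Strassen's functional law (14) implies that, a.s., $\Phi_{n'}-\Phi_n=o(nr_n)$ whenever $n'/n\to1$. Hence the telescoping sum of the $v_i^\circ$ satisfies

$$\sum_1^nv_i^\circ=\Phi_n-[\Phi_n]_{\tau nr_n}+o(nr_n).\tag*{[21]}$$

By [17] and [21], the partial sums of $v_i^\circ$ within the $j$th window are $o(m_jr_{m_j})$. So are those of $v_i$. Thus [21] also holds for $\sum_1^nv_i$. From [18], [19] and Lemma 4(c),

$$\beta nx_{n+1}=-\Psi_n-[\Phi_n]_{\tau nr_n}+o(nr_n).$$

If $\gamma\le\rho$, the right side is $-S_n+o(nr_n)$, and $L=1$.

Let $\gamma>\rho$. By [8] and the bivariate law of the iterated logarithm (15), the sequence $(\Psi_n,\Phi_n)/(nr_n)$ is a.s. bounded, with limit set $\{(p\sqrt\rho,\,q\sqrt{1-\rho}):p^2+q^2\le1\}$. Therefore

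$$L=\max_{0\le q\le\sqrt{1-\gamma}}\big\{\sqrt{\rho(1-q^2)}+q\sqrt{1-\rho}\big\}=c(\gamma,\rho),$$

because the expression in braces increases for $q\le\sqrt{1-\rho}$.

*The amount of anticipation.* The $j$th window contributes at most $j^4$ to $\sum v_i^2$, so all windows up to time $n$ contribute $o(\log\log n)$. The sum of $(v_i^\circ)^2$ over $(l_k,l_{k+1}]$ is $O(\log^2k)$, and it vanishes if $T_{l_k}=T_{l_{k-1}}=0$. We claim that, a.s.,

$$\#\{k\le N:T_{l_k}\ne0\}\le N^{\gamma+o(1)}.\tag*{[22]}$$

Only the case $\rho<\gamma<1$ needs proof. For $0<\delta<\tau/2$, use truncation to write $\epsilon-\psi(\epsilon)=\phi_1(\epsilon)+\phi_2(\epsilon)$, where both terms are centered, $\phi_1$ is bounded, $E\phi_1^2\le1-\rho$ and $E\phi_2^2<\delta^2$. By [20] and the law of the iterated logarithm for $\phi_2$, for large $k$ the event $T_{l_k}\ne0$ implies

$$\Big|\sum_1^{l_k}\phi_1(\epsilon_i)\Big|>(\tau-2\delta)\,l_kr_{l_k}.$$

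Bernstein's inequality bounds the probability of the displayed event by $k^{-(\tau-2\delta)^2/(1-\rho)+o(1)}$. Given $\gamma'>\gamma$, a small $\delta$ therefore shows that $\sum k^{-\gamma'}\mathbf 1\{T_{l_k}\ne0\}<\infty$ a.s. This proves [22].

It follows that $\sum_1^nv_i^2\le(\log n)^{\gamma+o(1)}$. Since $b_i-\beta_i=O(|v_i|)$ and $\beta_i$ changes once per window, the quadratic variation of the gains obeys the same bound. Relation [5] holds with $u_n=v_n$ and $b_n'=\beta_n/\{1-v_n\chi(M(x_n))\}$.

If the errors may be used, take $W_n=S_n$ and replace $\psi$ and $\rho$ by $0$ throughout. ∎

We turn to the harm that anticipation can do. Here the critical order is much smaller than any positive power of $\log n$.

**THEOREM 3.** *(a) $L<\infty$ a.s. on the event*

$$\{\limsup b_n<2\beta,\quad A_{2n}-A_n=O(\log\log n)\}.$$

*Under [5], the same is true with $U$ in place of $A$.*

*(b) Put $\kappa^2=\limsup A_n/(2\beta^2\log\log n)$. Then $L\le\sqrt{1+\kappa^2}$ a.s. on $\{b_n\to\beta\}$.*

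*Proof:* Lemma 1 of ref. 1 states that

$$\limsup\frac{\sum_1^nc_i\epsilon_i}{(2\sum_1^nc_i^2\,\log\log n)^{1/2}}=1\quad\text{a.s.}$$

for predictable $c_i$ with $|c_i|$ bounded away from $0$ and $\infty$. If instead $|c_i|\le\eta$ for a constant $\eta>0$, apply it to $\pm(c_i+2\eta)$ and to $\pm2\eta$. This gives

$$\limsup\Big|\sum_1^nc_i\epsilon_i\Big|\Big/(nr_n)\le5\eta\quad\text{a.s.}\tag*{[23]}$$

Put $V_n=\sum_1^n|b_i-b_i'||\epsilon_i|$. Truncate $b_i'$ as in the proof of Theorem 1. By [23] and Lemma 4(b), part (a) reduces to showing that $V_n=O(nr_n)$. Under the assumption on $A$, this follows from the Schwarz inequality on dyadic blocks.

Under the assumption on $U$, the Schwarz inequality gives $\sum_1^n|u_i|=O(nr_n)$. Put $e_i=\epsilon_i^2\mathbf 1\{\epsilon_i^2\le i\}$, which equals $\epsilon_i^2$ for all large $i$ a.s. The conditional variances of the terms of $\sum|u_i|(e_i-Ee_i)/(ir_i)$ have a sum bounded by a finite random multiple of

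$$\sum_k2^{-k}E(\epsilon^4;\ \epsilon^2\le2^{k+1})<\infty.$$

So that series converges. Kronecker's lemma gives $\sum_1^n|u_i|\epsilon_i^2=O(nr_n)$, and (a) follows.

For (b), assume $\kappa<\infty$, so that $L<\infty$ by (a). Take $\theta=0$. Whenever $b_n\to1$ and $L<\infty$, summation of [1] gives

$$nx_{n+1}=-\sum_1^n\epsilon_i/b_i+o(nr_n).\tag*{[24]}$$

Truncate $b_i'$ to $[1-\eta,1+\eta]$, apply [23] to its reciprocal minus $1$, and let $\eta\to0$. We obtain

$$L\le\limsup\,(|S_n|+V_n)/(nr_n).\tag*{[25]}$$

Fix $0<\eta<1$. Let $\nu_0=16$, and let $\nu_j$ be the first $n>\nu_{j-1}$ with $A_n-A_{\nu_{j-1}}\ge\eta\log\log n$. If all these stopping times are finite, then $\sum_{i\le j}\log\log\nu_i=O(\log\log\nu_j)$, so $\log\log\nu_j$ grows at least geometrically. In that case Kolmogorov's inequality, applied conditionally on $\mathfrak F_{\nu_j}$, and the Borel–Cantelli lemma give

$$\max_{\nu_j\le n\le\nu_j/\eta}|S_n-S_{\nu_j}|=O(j\sqrt{\nu_j})=o(\nu_jr_{\nu_j}).$$

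Given $n$, let $\nu$ be the first $\nu_j$ in $[\eta n,n]$, or $\nu=n$ if there is none. Then

$$|S_n|\le\{\sqrt{\nu/n}+o(1)\}\,nr_n.$$

Split $V_n$ into the ranges $i<\eta n$, $\eta n\le i<\nu$ and $\nu\le i\le n$. On the middle range, $\sum(b_i-b_i')^2\le\eta\log\log n$. The Schwarz inequality and the strong law give

$$V_n\le\{\kappa\sqrt\eta+\sqrt\eta+\kappa\sqrt{1-\nu/n}+o(1)\}\,nr_n.$$

Since $\sqrt p+\kappa\sqrt{1-p}\le\sqrt{1+\kappa^2}$ for $0\le p\le1$, part (b) follows from [25] on letting $\eta\to0$. ∎

Neither the order in (a) nor the constant in (b) can be improved, even for strongly consistent gains.

**THEOREM 4.** *Fix any $M$ and $G$, and take $b_n'=\beta$. For each of the following properties there are gains, depending on the errors, that satisfy [5] and $b_n\to\beta$ and have that property a.s.*

*(a) For a prescribed $0<\kappa<\infty$, $\limsup A_n/(2\beta^2\log\log n)=\kappa^2$ and $L=\sqrt{1+\kappa^2}$.*

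*(b) For a prescribed sequence $\alpha_n$ with $\alpha_n/\log\log n\to\infty$, $A_n+U_n=o(\alpha_n)$ and $L=\infty$.*

*Proof:* Put $\kappa_j=\kappa$ in (a) and $\kappa_j=j$ in (b), and let $R_j=1+\kappa_j^2$. With $m_0=0$ and constants $N_j$ to be chosen, let $m_j$ be the first $m\ge N_j$ such that

$$\log\log m\ge jR_{j-1}m_{j-1},\qquad S_m\ge(1-1/j)\,mr_m.$$

These stopping times are finite a.s. Put $m_j'=\lfloor R_jm_j\rfloor$. For $m_j<i\le m_j'$, set

$$u_i=r_{m_j},\qquad b_i=1-u_i[\epsilon_i]_j.$$

Elsewhere set $u_i=0$ and $b_i=1$. Then $u_i$ is predictable and [5] holds.

Take $N_j$ so large that $|b_i-1|\le1/(2j)$ in the $j$th interval, $m_j'-m_j\sim\kappa_j^2m_j$, and $\log\log m_j'\sim\log\log m_j$. In (b), require also that $\alpha_n\ge j^3\log\log n$ for $n\ge N_j$. By Chebyshev's inequality we may enlarge $N_j$ so that, with conditional probability at least $1-2^{-j}$,

$$|S_{m_j'}-S_{m_j}|\le m_jr_{m_j}/j,$$

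and the averages of $\epsilon_i[\epsilon_i]_j$ and $[\epsilon_i]_j^2$ over the interval lie within $1/j$ of their means. Both means tend to $1$.

Every term $\epsilon_i/b_i-\epsilon_i$ is nonnegative, and in the $j$th interval it equals $u_i\epsilon_i[\epsilon_i]_j/b_i$. Hence, a.s.,

$$\sum_1^{m_j'}\epsilon_i/b_i\ge\{1-o(1)\}(1+\kappa_j^2)\,m_jr_{m_j}=\{1-o(1)\}\sqrt{R_j}\;m_j'r_{m_j'}.\tag*{[26]}$$

The earlier intervals contribute at most $R_{j-1}m_{j-1}$ to each of $A_n$ and $U_n$. Thus

$$\max(A_n,U_n)\le\{2+o(1)\}\kappa_j^2\log\log n\qquad(m_j<n\le m_{j+1}).$$

In (b), this is $o(\alpha_n)$, and $L<\infty$ would make [24] contradict [26]. In (a), [24] and [26] give $L\ge\sqrt{1+\kappa^2}$, and Theorem 3(b) then forces both asserted equalities. ∎

Thus the boundedness of $U_n$ in Condition C can be relaxed to $O(\log\log n)$, and to no larger order, if the rate $r_n$ is to hold for all gains with $\limsup b_n<2\beta$. For a design in the linear model, lowering the constant $\sigma/\beta$ on a set of roots of positive measure takes far more, namely $\Gamma>1/(\sigma^2I)$. The design of Theorem 2 shows that this exponent is exact when $\rho<1$. It uses $G$ and extremely sparse estimation windows, and we make no claim about its behavior in samples of moderate size.

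1. Lai, T. L. & Robbins, H. (1979) *Proc. Natl. Acad. Sci. USA* **76**, 3065–3067.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Stat.* **7**, 1196–1221.
3. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
4. Abdelhamid, S. N. (1973) *Ann. Stat.* **1**, 1158–1174.
5. Anbar, D. (1973) *Ann. Stat.* **1**, 1175–1184.
6. Fabian, V. (1973) *Ann. Stat.* **1**, 486–495.
7. Farrell, R. H. (1964) *Ann. Math. Stat.* **35**, 36–72.
8. Duchi, J. & Haque, S. (2024) *Proc. Mach. Learn. Res.* **247**; arXiv:2402.08794.
9. Pham, T., Rinaldo, A. & Sarkar, P. (2025) arXiv:2511.18273.
10. Ou, W., Paudice, A. & Wang, X. (2026) arXiv:2611.24151.
11. Huber, P. J. (1981) *Robust Statistics* (Wiley, New York).
12. Bahadur, R. R. (1964) *Ann. Math. Stat.* **35**, 1545–1552.
13. Efron, B. & Morris, C. (1971) *J. Am. Stat. Assoc.* **66**, 807–815.
14. Strassen, V. (1964) *Z. Wahrsch. Verw. Gebiete* **3**, 211–226.
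15. Finkelstein, H. (1971) *Ann. Math. Stat.* **42**, 607–615.
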